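# When Iterative Learning Economic Model Predictive Control Learns to Oscillate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In simulations, iterative learning economic model predictive control (ILEMPC) can abandon a steady state for a more profitable oscillation, although it optimizes only over short windows. This paper gives a criterion for such behavior. We consider smooth problems and an interior steady state or periodic orbit that is the unique nondegenerate optimum of each of its $N$-step windows, with a linearization controllable in $N-1$ steps. The criterion is the classical $\pi$-test, which does not involve $N$. Suppose that the controller without learning stabilizes the orbit robustly. Then, at each frequency, the learning amplifies exactly as many modes as the $\pi$-test form has negative directions. If there is such a direction, a white ripple of any small amplitude $\varepsilon>0$ in the initial trajectory almost surely lowers the average cost by an amount independent of $\varepsilon$. This takes asymptotically $\log(1/\varepsilon)/\log\rho$ iterations, with an explicit rate $\rho$. Conversely, the orbit is locally exponentially attracting for the learning if and only if the form is positive definite at every frequency. In a planar example, the cost learned with horizon two tends to the global optimum as $\varepsilon\to0$.

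## I. Introduction

Economic model predictive control (EMPC) optimizes the operating cost of a plant directly, and the best operation need not be stationary [1]. The classical way to detect this is the $\pi$-test [2]. It evaluates the second variation of the cost on small sinusoids and declares a frequency profitable when the result is negative. EMPC schemes that exploit periodic operation typically use a known orbit or period [3], [4], or approach the optimal average cost as the horizon tends to infinity [5], [6].

For repetitive tasks, Long, Xie and Liu [7] proposed ILEMPC, in which every prediction ends on the trajectory of the previous iteration. They show that the performance never deteriorates. Under dissipativity and uniqueness assumptions, they also show that a limit of the learning, if it exists, is *$N$-receding-horizon optimal*: none of its $N$-step windows can be improved with its end states fixed. Their reactor simulation does something these results do not explain. Starting from a trajectory that settles at the steady state, a controller with $N=5$ gradually learns to oscillate.

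This raises a question. Suppose that a steady state is already $N$-receding-horizon optimal, so that no single prediction sees a reason to leave it. Can the learning still discover a profitable oscillation, possibly much longer than the horizon?

The closest results that we know do not answer this. For the learning MPC of [8], fixed points are shown in [9] to be optimal for constrained linear-quadratic regulation under a constraint qualification. The scheme in [10] treats a given period and convex costs. Local pursuit [11] uses the same follow-the-predecessor step for tasks of finite duration. For nonconvex problems, [12] proves local convergence of a related Schwarz method near a strict local minimum when the overlap is large enough. Saddle avoidance theorems such as [13] concern finite-dimensional iterations and do not give a gain per unit time on an infinite trajectory.

The objective here is to answer the question for the unmodified algorithm. All results concern an interior periodic orbit, possibly a steady state, whose windows are controllable and have unique nondegenerate optima (Assumption 2.1). There are three contributions.

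1) If the controller without learning is linearly stable at the orbit, then at each frequency the amplified, neutral and damped modes of the learning are counted by the inertia of the $\pi$-test form (Theorem 3.1). All horizons that meet these assumptions therefore amplify the same frequencies.

2) The main result is nonlinear (Theorem 3.2). Suppose in addition that this controller recovers from large deviations, and that some frequency is profitable. An initial trajectory that settles exactly on the orbit never improves on its average cost. One that carries an arbitrarily small random ripple almost surely improves on it by a fixed amount. We locate the iteration at which the gain appears up to an additive constant.

3) The orbit is locally exponentially attracting for the learning if and only if the $\pi$-test form is positive definite at all frequencies (Theorem 4.1). No stability assumption and no long horizon are needed for this.

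Several ideas are borrowed. We view an iteration as a sweep of subspace corrections [14]. The link between such sweeps and definiteness goes back to the Ostrowski–Reich theorem [15], and the eigenvalue count uses a standard inertia argument [16]. The passage from linear to nonlinear growth follows the bootstrap idea of [17]. Growth from small random data has been studied for the Allen–Cahn equation in [18], and our planar example follows the same picture. The additional difficulty here is that the controller may be discontinuous away from the orbit, while an infinite random trajectory may leave the linear regime early at rare times. Lemma 3.4 handles this by estimating all moments together.

Section II states the problem. Section III proves the first two results and Section IV the third. Section V contains two examples, and Section VI concludes.

We write $|\cdot|$ for the Euclidean and induced norms, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for sequence norms, $r(\cdot)$ for the spectral radius, and $\mathrm i$ for the imaginary unit. For a bounded sequence and $p\ge1$, let
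$$[g]_p=\limsup_{\tau\to\infty}\Big(\frac1\tau\sum_{k=0}^{\tau-1}|g(k)|^p\Big)^{1/p}.$$
This is a shift-invariant seminorm. Convolution with a summable kernel increases it by at most the $\ell^1$ norm of the kernel. Positive constants $c,C$ may change from line to line. They never depend on the time, the iteration, $p$ or $\varepsilon$.

## II. Problem Formulation

Consider the system
$$x(k+1)=f(x(k),u(k)),\qquad x(0)=x^0,$$
with $z=(x,u)\in\mathbb X\times\mathbb U$, where $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$ are compact. The map $f$ and the stage cost $l$ are $C^3$ on a neighborhood of $\mathbb X\times\mathbb U$. Fix $N\ge2$.

**Problem 1.** Given $x,y\in\mathbb X$, minimize $\sum_{i=0}^{N-1}l(\tilde z(i))$ subject to
$$\tilde x(i+1)=f(\tilde z(i)),\qquad \tilde z(i)\in\mathbb X\times\mathbb U,\qquad \tilde x(0)=x,\qquad \tilde x(N)=y.$$

ILEMPC starts from an infinite feasible trajectory $z_0$. At time $k$ of iteration $j\ge1$, it solves Problem 1 with $x=x_j(k)$ and $y=x_{j-1}(k+N)$, and applies the first input. Ties may be broken arbitrarily. Let $\overline S_j$ and $\underline S_j$ be the upper and lower limits of $\frac1\tau\sum_{k<\tau}l(z_j(k))$. We need the following form of the basic result in [7].

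**Lemma 2.1.** All problems solved by ILEMPC are feasible, and $\overline S_j\le\overline S_{j-1}$.

*Proof.* At time $0$, the first window of $z_{j-1}$ is feasible. At time $k+1$, the tail of the previous solution followed by $z_{j-1}(k+N)$ is feasible. The optimal values therefore satisfy
$$V(k+1)\le V(k)-l(z_j(k))+l(z_{j-1}(k+N)).$$
They are bounded, so averaging over $k$ proves the claim. ∎

Let $\bar z$ be a feasible orbit of period $P\ge1$, indexed by $k\in\mathbb Z$, with average cost $\ell$. Put $A_k=f_x(\bar z(k))$ and $B_k=f_u(\bar z(k))$. A *variation* is a real or complex sequence $v=(\xi,\eta)$ on $\mathbb Z$ that satisfies
$$\xi(k+1)=A_k\xi(k)+B_k\eta(k).\tag{1}$$

**Assumption 2.1.** The orbit lies in the interior of $\mathbb X\times\mathbb U$, and for every $k$:

(a) system (1) can be steered from any state at time $k$ to any state at time $k+N-1$;

(b) the window $\bar z(k),\dots,\bar z(k+N-1)$ is the unique solution of Problem 1 for $(\bar x(k),\bar x(k+N))$, and it satisfies the second-order sufficient condition.

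Part (b) is a nondegenerate form of $N$-receding-horizon optimality. Part (a) leaves room to learn. For a controllable single-input linear plant it means $N\ge n+1$. If $N\le n$ for such a plant, Problem 1 has at most one feasible point, and every iteration is a copy of the previous one.

By (a), each window has unique multipliers $\lambda_k,\dots,\lambda_{k+N}$ such that $\bar z(i)$ is a critical point of
$$L_i(z)=l(z)+\lambda_{i+1}^Tf(z)-\lambda_i^Tx,\qquad k\le i<k+N.$$
As in [9], consecutive windows give the same multipliers. Indeed, their differences satisfy $\Delta_i=A_i^T\Delta_{i+1}$ and $B_i^T\Delta_{i+1}=0$ on the $N-1$ common steps. Thus $\Delta_{k+N}$ is orthogonal to every reachable state, and all the differences vanish. We obtain one periodic sequence of rotated costs $L_k$. Along any feasible trajectory, the time averages of $L_k$ and $l$ differ by $O(1/\tau)$.

Define
$$H_k=\nabla^2L_k(\bar z(k)),\qquad q_k(v)=v(k)^*H_kv(k),\qquad Q(w,v)=\sum_kw(k)^*H_kv(k),$$
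and write $Q(v)=Q(v,v)$. Let $\mathcal V_k$ be the space of variations supported on $[k,k+N-1]$. The second-order condition says that
$$Q(d)\ge c\|d\|_2^2\qquad\text{for all }d\in\mathcal V_k.\tag{2}$$

**Problem 2.** Minimize $\sum_{i=k}^{k+N-1}q_i(v)$ subject to (1), with $\xi(k)$ and $\xi(k+N)$ given.

By (a) and (2), Problem 2 has a unique solution, which is linear in the end states. Write its first input as $K_k\xi(k)+M_k\xi(k+N)$.

**Lemma 2.2.** Under Assumption 2.1, the first input $u$ of any solution of Problem 1 with $x=\bar x(k)+\xi$ and $y=\bar x(k+N)+\xi'$ satisfies
$$|u-\bar u(k)-K_k\xi-M_k\xi'|\le C(|\xi|^2+|\xi'|^2).\tag{3}$$

*Proof.* As $(\xi,\xi')\to0$, controllability provides feasible points that tend to the window of $\bar z$. By compactness and uniqueness, all optimal solutions tend to that window. They are then interior and regular, and their multipliers converge as well. The Jacobian of the optimality system is nonsingular by (a) and (2). By the implicit function theorem, the solution is unique and $C^2$ for small $(\xi,\xi')$, and its derivative solves Problem 2. This proves (3) near zero. Elsewhere it holds by compactness. ∎

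**Definition 2.1.** Let $\mathcal N_\omega$ be the space of variations with $v(k+P)=e^{\mathrm i\omega}v(k)$, normed by $|v|_P^2=\sum_{k=0}^{P-1}|v(k)|^2$. The *$\pi$-test form* on $\mathcal N_\omega$ is
$$\Pi_\omega(v',v)=\sum_{k=0}^{P-1}v'(k)^*H_kv(k),\qquad \Pi_\omega(v)=\Pi_\omega(v,v).$$
A frequency $\omega$ is *profitable* if $\Pi_\omega(v)<0$ for some $v$.

This form does not depend on $N$. At a steady state, if $e^{\mathrm i\omega}$ is not an eigenvalue of $A$, it is represented by the familiar matrix
$$\begin{pmatrix}(e^{\mathrm i\omega}I-A)^{-1}B\\ I\end{pmatrix}^{*}H\begin{pmatrix}(e^{\mathrm i\omega}I-A)^{-1}B\\ I\end{pmatrix}.$$

For a summable variation $w$, let $w^\omega(k)=\sum_{s\in\mathbb Z}e^{-\mathrm i\omega s}w(k+sP)$. This sequence belongs to $\mathcal N_\omega$. Direct substitution and Parseval's identity give, for $v\in\mathcal N_\omega$,
$$Q(w,v)=\Pi_\omega(w^\omega,v),\qquad Q(w)=\int_0^{2\pi}\Pi_\omega(w^\omega)\frac{d\omega}{2\pi},\qquad \|w\|_2^2=\int_0^{2\pi}|w^\omega|_P^2\frac{d\omega}{2\pi}.\tag{4}$$

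## III. Analysis

Assumption 2.1 is in force throughout this section.

### A. Frequency response of the learning

We first show that every variation is a sum of variations that fit inside a window.

**Lemma 3.1.** There are linear maps $E_k:\mathbb C^{n+m}\to\mathcal V_k$, with $E_{k+P}$ the time shift of $E_k$, such that every variation satisfies $v=\sum_kE_kv(k)$. Moreover,
$$\Pi_\omega(v',v)=\sum_{k=0}^{P-1}Q(E_kv'(k),v)\qquad\text{for }v,v'\in\mathcal N_\omega.\tag{5}$$

*Proof.* Let $s_k$ be the variation that equals $v$ before time $k$, is steered from $\xi(k)$ to zero in $N-1$ steps by the input of least norm, and vanishes afterwards. Then $s_{k+1}-s_k$ lies in $\mathcal V_k$ and is a linear function of $v(k)$ alone. Call it $E_kv(k)$. At each time, the sum over $k$ is finite and telescopes to $v$. For $v'\in\mathcal N_\omega$ this gives $v'=\sum_{k=0}^{P-1}(E_kv'(k))^\omega$, and (5) follows from (4). ∎

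By (3), one linearized iteration replaces a variation $v$ by a variation $v^+$ with
$$\eta^+(k)=K_k\xi^+(k)+M_k\xi(k+N).\tag{6}$$
We split this replacement into steps. Let $v^{(k+1)}$ be the variation that equals $v^+$ before time $k$, solves Problem 2 from $\xi^+(k)$ to $\xi(k+N)$, and equals $v$ from time $k+N$ on. By (6), it also equals $v^+$ at time $k$. Hence
$$d_k:=v^{(k+1)}-v^{(k)}\in\mathcal V_k,\qquad v^+-v=\sum_kd_k.$$
Optimality in Problem 2 gives
$$Q(w,v^{(k+1)})=0\quad\text{for }w\in\mathcal V_k,\qquad \sum_i\big(q_i(v^{(k)})-q_i(v^{(k+1)})\big)=Q(d_k).\tag{7}$$

By the *controller without learning* we mean standard EMPC with the terminal state $y=\bar x(k+N)$. We study the case in which it holds the plant on the orbit.

**Assumption 3.1.** The periodic system $\xi(k+1)=(A_k+B_kK_k)\xi(k)$ is exponentially stable.

For every bounded sequence $v$ on $\mathbb Z$, equations (1) and (6) then have a unique bounded solution $v^+=:Tv$. The operator $T$ commutes with the shift by $P$, so it maps $\mathcal N_\omega$ into itself. By stability, the values $\eta(k)-K_k\xi(k)$, $0\le k<P$, are coordinates on $\mathcal N_\omega$, and the resulting basis is continuous in $\omega$. Let $G(\omega)$ be the $mP\times mP$ matrix of $T$ in these coordinates, and put
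$$\rho=\max_\omega r(G(\omega)).$$
At a steady state, $G(\omega)=e^{\mathrm iN\omega}M(e^{\mathrm i\omega}I-A-BK)^{-1}B$.

**Theorem 3.1.** Let Assumptions 2.1 and 3.1 hold. Suppose that $\Pi_\omega$ has $n_-$ negative, $n_0$ zero and $n_+$ positive eigenvalues. Counted with multiplicity, $G(\omega)$ has exactly $n_-$ eigenvalues of modulus greater than one, $n_0$ equal to one, and $n_+$ of modulus less than one. In particular, $\rho>1$ if and only if some frequency is profitable.

*Proof.* Take $v\in\mathcal N_\omega$ and $v^+=Tv$. Then $v^{(P)}(i)=e^{\mathrm i\omega}v^{(0)}(i-P)$, so $q_i(v^{(P)})=q_{i-P}(v^{(0)})$. Add the second identity of (7) over $0\le k<P$. The left side telescopes in $i$. What remains is the cost of one period of $v^{(0)}$ in the far future, where it equals $v$, minus that of one period in the far past, where it equals $Tv$. Using (2) and $\|d_{k+P}\|_2=\|d_k\|_2$, we obtain
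$$\Pi_\omega(v)-\Pi_\omega(Tv)=\sum_{k=0}^{P-1}Q(d_k)\ge c\,|Tv-v|_P^2.\tag{8}$$

If the left side vanishes, then all $d_k$ vanish and $v^{(k)}=v$ for all $k$. By (7) and (5), $v$ lies in the kernel of $\Pi_\omega$. Conversely, if $v$ lies in this kernel, then (4) gives $Q(w,v)=0$ for every $w\in\mathcal V_k$. Every window of $v$ then solves Problem 2, and so $Tv=v$.

We may therefore pass to the quotient by the kernel, which removes $n_0$ eigenvalues equal to one. On the quotient, $\Pi_\omega(Tv)<\Pi_\omega(v)$ for every $v\ne0$. This excludes eigenvalues of modulus one.

On the stable subspace, $\Pi_\omega(T^jv)$ decreases to zero, so $\Pi_\omega$ is positive definite there. On the unstable subspace, $\Pi_\omega(T^{-j}v)$ increases to zero, so $\Pi_\omega$ is negative definite there. The two subspaces are complementary. Their dimensions must thus be $n_+$ and $n_-$. ∎

### B. Average performance

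Theorem 3.1 describes infinitesimal perturbations. To obtain a finite gain, we also require that the controller recover from large deviations when its terminal states stay near the orbit.

**Assumption 3.2.** For each $r>0$ there are $r'>0$ and $n_r\in\mathbb N$ with the following property. If Problem 1 is solved in closed loop at the times $k-n_r\le i<k$, with terminal states satisfying $|y(i)-\bar x(i+N)|\le r'$, then $|x(k)-\bar x(k)|\le r$.

This holds, for example, if the closed loop is input-to-state stable with respect to the error in the terminal state.

For the rest of the section, let Assumptions 3.1 and 3.2 hold and let some frequency be profitable, so that $\rho>1$. Fix numbers $\sigma,\rho'$ with
$$1<\sigma<\rho<\rho'<\sigma^2.$$

The initial trajectory follows any feasible transient until $x_0(k_0)=\bar x(k_0)$. For $k\ge k_0$ it is generated by
$$u_0(k)=\bar u(k)+F_k\big(x_0(k)-\bar x(k)\big)+\varepsilon\nu(k).\tag{9}$$
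Here $F_k$ is any $P$-periodic feedback that stabilizes (1). The vectors $\nu(k)$, $k\in\mathbb Z$, are independent, identically distributed and bounded, with zero mean and nonsingular covariance $\Sigma$. For small $\varepsilon$, this trajectory stays within $C\varepsilon$ of the orbit after $k_0$ and is feasible. No noise is added in any later iteration.

Let $v_0$ be the bounded variation with $\eta(k)=F_k\xi(k)+\nu(k)$, and put
$$v_j=T^jv_0,\qquad a_j^2=\frac1P\sum_{k=0}^{P-1}\mathbb E|v_j(k)|^2,\qquad b_j=\frac1P\sum_{k=0}^{P-1}\mathbb E\,q_k(v_j).$$

**Lemma 3.2.** The following statements hold.

(i) $[T^jg]_p\le C(\rho')^j[g]_p$ for every bounded sequence $g$.

(ii) $a_j^{1/j}\to\rho$, $a_{j+1}\le Ca_j$, and $a_i\le C\sigma^{i-j}a_j$ for $i\le j$.

(iii) $|b_j|\le Ca_j^2$ for all $j$, and $b_j\le-ca_j^2$ for all large $j$.

(iv) Almost surely, for all $j$ and all integers $p\ge2$, we have $[v_j]_p\le C\sqrt p\,a_j$, and the time average of $q_k(v_j)$ equals $b_j$.

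*Proof.* (i) Group time into blocks of length $P$. Then $T$ is a convolution whose matrix symbol $\widehat T$ is analytic near the unit circle. The range of $\widehat T(e^{\mathrm i\omega})$ lies in $\mathcal N_\omega$, so its spectral radius is $r(G(\omega))$. Thus $r(\widehat T)<\rho'$ on a thin closed annulus around the circle, and the resolvent formula gives $|\widehat T^j|\le C(\rho')^j$ there. By Cauchy's estimates, the kernel of $T^j$ has $\ell^1$ norm at most $C(\rho')^j$.

(ii) Let $g_1,\dots,g_{mP}$ be the responses of the loop with feedback $F_k$ to an impulse equal to a column of $\Sigma^{1/2}$, applied at one of the times $0,\dots,P-1$. Independence and periodicity give
$$a_j^2=\frac1P\sum_s\|T^jg_s\|_2^2,\qquad b_j=\frac1P\sum_sQ(T^jg_s).\tag{10}$$
Since $F_k$ is stabilizing, the sequences $g_s^\omega$ form a basis of $\mathcal N_\omega$ that is continuous in $\omega$. By (4),
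$$c\int_0^{2\pi}|G(\omega)^j|^2d\omega\le a_j^2\le C\int_0^{2\pi}|G(\omega)^j|^2d\omega.$$
This gives $a_{j+1}\le Ca_j$. The resolvent bound holds for every number above $\rho$, so $\limsup a_j^{1/j}\le\rho$. The bound $|G^j|\ge r(G)^j$ and the continuity of $r(G(\omega))$ give $\liminf a_j^{1/j}\ge\rho$.

Now fix $\sigma_1\in(\sigma,\rho)$. For each $\omega_0$, choose a circle of radius in $(\sigma,\sigma_1)$ that avoids the spectrum of $G(\omega_0)$. Near $\omega_0$, split $G(\omega)$ by the spectral projections inside and outside this circle. The $i$-th power of the inner part has norm at most $C\sigma_1^i$. The $s$-th inverse power of the outer part has norm at most $C\sigma^{-s}$. Finitely many such neighborhoods cover $[0,2\pi]$, so
$$|G(\omega)^i|\le C\sigma_1^i+C\sigma^{i-j}|G(\omega)^j|\qquad\text{for }i\le j.$$
Take $L^2$ norms and use $\sigma_1^i\le\sigma^{i-j}\sigma_1^j\le C\sigma^{i-j}a_j$.

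(iii) The first bound is immediate. By (10), (4), (8) and the triangle inequality,
$$b_{j-1}-b_j\ge c\sum_s\|T^jg_s-T^{j-1}g_s\|_2^2\ge c(a_j-a_{j-1})^2.$$
By (ii), there is a fixed $h$ with $a_{j-h}\le a_j/2$ for all $j\ge h$. Summing the last $h$ decrements and using the Cauchy–Schwarz inequality gives $b_j\le b_0-ca_j^2/(4h)$. Since $a_j\to\infty$, the claim follows.

(iv) Each coordinate of $v_j(k)$ is a linear combination of the independent, bounded, centered vectors $\nu(i)$. The squares of its coefficients sum to at most $Ca_j^2$. Hoeffding's inequality therefore gives $(\mathbb E|v_j(k)|^p)^{1/p}\le C\sqrt p\,a_j$. Both claims now follow from the ergodic theorem for the shift by $P$. ∎

We return to the nonlinear iteration. Let $e_j=z_j-\bar z$, extended by zero to negative times. Define the remainders
$$R_0=e_0-\varepsilon v_0,\qquad R_j=e_j-Te_{j-1}\quad(j\ge1).$$

**Lemma 3.3.** There is $\Lambda\ge1$ such that, for all $p\ge1$ and $j\ge1$,
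$$[e_j]_p\le\Lambda[e_{j-1}]_p,\qquad [R_j]_p\le C[e_{j-1}]_{2p}^2.$$
Moreover, $[e_0]_p\le C\varepsilon$ and $[R_0]_p\le C\varepsilon^2$.

*Proof.* Write $\xi(k)=x_j(k)-\bar x(k)$ and $\xi'(k)=x_{j-1}(k+N)-\bar x(k+N)$. By (3), Taylor's formula and compactness, $|e_j(k)|\le C(|\xi(k)|+|\xi'(k)|)$ and
$$\xi(k+1)=(A_k+B_kK_k)\xi(k)+B_kM_k\xi'(k)+O\big(|\xi(k)|^2+|\xi'(k)|^2\big).\tag{11}$$
By Assumption 3.1, there are periodic norms $|\cdot|_{(k)}$ and numbers $\theta<1$, $r>0$ such that
$$|\xi(k+1)|_{(k+1)}\le\theta|\xi(k)|_{(k)}+C|\xi'(k)|\qquad\text{whenever }|\xi(k)|\le r.$$
If $|\xi(k)|>r$ and $k\ge n_r$, then Assumption 3.2 gives $|\xi'(i)|>r'$ for some $i\in[k-n_r,k)$. Since $\xi(k+1)$ is bounded, in both cases
$$|\xi(k+1)|_{(k+1)}\le\theta|\xi(k)|_{(k)}+C\sum_{i=k-n_r}^k|\xi'(i)|.$$
Taking $[\cdot]_p$ proves the first bound.

By (11), the state component of $R_j$ solves the stable linear recursion with a forcing of size $O(|\xi|^2+|\xi'|^2)$. By (3), its input component is $K_k$ times its state component, up to an error of the same size. Hence $[R_j]_p\le C([e_j]_{2p}^2+[e_{j-1}]_{2p}^2)$, and the second bound follows from the first. The bounds at $j=0$ follow in the same way from the stable loop (9). ∎

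The remainder in the $p$-th moment involves the $2p$-th moment, so these estimates do not close for any fixed $p$. The next lemma closes them by going back a fixed number of iterations whenever $p$ is doubled.

**Lemma 3.4.** There is $C_0$ such that, almost surely, for all $j\ge0$ and all integers $p\ge2$,
$$\sqrt p\,\varepsilon a_j\le1/C_0\quad\Longrightarrow\quad[e_j-\varepsilon v_j]_p\le C_0\,p\,(\varepsilon a_j)^2.$$

*Proof.* We use strong induction on $j$, for all $p$ together. No constant $C$ below depends on $C_0$. Put $\beta=\sqrt p\,\varepsilon a_j$ and assume $\beta\le1/C_0$. By Lemma 3.2(ii), we have $\varepsilon\le C\sigma^{-j}\beta$, and there is a fixed integer $t\ge1$ such that
$$\sqrt{2p}\,\varepsilon a_{i-t}\le\sigma^{i-j}\beta\le1/C_0\qquad\text{for }t\le i<j.$$
For these $i$, the induction hypothesis applies to iteration $i-t$ and exponent $2p$. It gives
$$[e_{i-t}-\varepsilon v_{i-t}]_{2p}\le C_0(\sigma^{i-j}\beta)^2\le\sigma^{i-j}\beta.$$
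Together with Lemma 3.2(iv) and $t$ applications of Lemma 3.3, this yields
$$[e_i]_{2p}\le\Lambda^t[e_{i-t}]_{2p}\le C\sigma^{i-j}\beta.$$
The same bound holds for $i<t$, because then $[e_i]_{2p}\le C\Lambda^t\varepsilon$.

Lemma 3.3 now gives $[R_i]_p\le C\sigma^{2(i-j)}\beta^2$ for all $0\le i\le j$. This includes the case $j=0$. Since $e_j-\varepsilon v_j=\sum_{i=0}^jT^{j-i}R_i$, Lemma 3.2(i) gives
$$[e_j-\varepsilon v_j]_p\le C\beta^2\sum_{s\ge0}(\rho'/\sigma^2)^s.$$
The series converges. Taking $C_0$ to be the resulting coefficient of $\beta^2$ completes the induction. ∎

We can now state the main result.

**Theorem 3.2.** Let Assumptions 2.1, 3.1 and 3.2 hold, let some frequency be profitable, and initialize ILEMPC by (9). If $\varepsilon=0$, then $\underline S_j=\overline S_j=\ell$ for every $j$. On the other hand, there are constants $\delta,\varepsilon_0,C>0$ and deterministic integers
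$$j_\varepsilon=(1+o(1))\frac{\log(1/\varepsilon)}{\log\rho}\qquad(\varepsilon\to0)$$
such that, for each $0<\varepsilon<\varepsilon_0$, almost surely,
$$\overline S_j\le\ell-\delta\quad\text{for all }j\ge j_\varepsilon,\qquad\quad \underline S_j\ge\ell-C\rho^{\,j-j_\varepsilon}\quad\text{for all }j\le j_\varepsilon.$$

*Proof.* Since $\bar z(k)$ is a critical point of $L_k$, Taylor's formula and compactness give
$$L_k(z_j(k))=L_k(\bar z(k))+\tfrac12q_k(e_j)+O(|e_j(k)|^3).\tag{12}$$
If $\varepsilon=0$, Lemma 3.3 gives $[e_j]_2=0$ for all $j$, and the first claim follows.

Let $\varepsilon>0$, and suppose that $\varepsilon a_j\le c_1$, where $c_1\le1/(\sqrt3\,C_0)$. Lemmas 3.4 and 3.2(iv) give
$$[e_j]_3\le C\varepsilon a_j,\qquad [e_j-\varepsilon v_j]_2\le C(\varepsilon a_j)^2.$$
Average (12), and use the Cauchy–Schwarz inequality to replace $e_j$ by $\varepsilon v_j$ in the quadratic term. Both $\overline S_j$ and $\underline S_j$ are then of the form
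$$\ell+\tfrac12\varepsilon^2b_j+O\big((\varepsilon a_j)^3\big).\tag{13}$$
By Lemma 3.2(iii), we can fix $c_1$ so small, and $j_1$ so large, that (13) is at most $\ell-c(\varepsilon a_j)^2$ whenever $j\ge j_1$ and $\varepsilon a_j\le c_1$.

Let $j_\varepsilon+1$ be the first index at which $\varepsilon a_j>c_1$. Then $j_\varepsilon\to\infty$ as $\varepsilon\to0$. Lemma 3.2(ii) gives $c_1/C\le\varepsilon a_{j_\varepsilon}\le c_1$, and hence the stated asymptotics of $j_\varepsilon$. Thus $\overline S_{j_\varepsilon}\le\ell-\delta$ with $\delta$ independent of $\varepsilon$. By Lemma 2.1, the bound persists in all later iterations.

For $j\le j_\varepsilon$, expansion (13) and Lemma 3.2 give
$$\underline S_j\ge\ell-C(\varepsilon a_j)^2\ge\ell-C\sigma^{2(j-j_\varepsilon)}.$$
The last claim follows because $\sigma^2>\rho$. ∎

**Remark 3.1.** The first iteration with $\overline S_j\le\ell-\delta$ is $j_\varepsilon+O(1)$. The learning curve thus has a long plateau followed by a drop of bounded width. A smaller ripple lengthens the plateau without reducing the guaranteed gain.

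**Remark 3.2.** In contrast to [3]–[6], the controller is given no information about the profitable period, and its horizon stays fixed. The conclusion is also different: Theorem 3.2 guarantees a fixed improvement, and does not assert global optimality. It does not cover active constraints on the orbit or average constraints. In particular, it suggests a mechanism for the reactor simulation of [7], which has an average constraint, but is not a proof about that simulation.

## IV. Cases Without Profitable Frequencies

Let $x^0=\bar x(0)$. Call the orbit *locally exponentially attracting* if there are $r,C>0$ and $\gamma<1$ such that every feasible initial trajectory with $\|e_0\|_\infty\le r$ gives $\|e_j\|_\infty\le C\gamma^j\|e_0\|_\infty$ for all $j$.

Let $T_+$ be the map defined by (1) and (6) for $k\ge0$, with $\xi^+(0)=0$. We regard its arguments and values as zero at negative times. For variations of this kind, (7) holds for $k\ge0$ with $v^{(0)}=v$.

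**Theorem 4.1.** Under Assumption 2.1, the orbit is locally exponentially attracting if and only if $\Pi_\omega$ is positive definite for every $\omega$.

*Proof.* *Sufficiency.* The pairs $(\omega,v)$ with $\omega\in[0,2\pi]$, $v\in\mathcal N_\omega$ and $|v|_P=1$ form a compact set. Hence (4) gives
$$Q(v)\ge c\|v\|_2^2\tag{14}$$
for finitely supported variations. By Lemma 3.1, this extends to all square-summable variations.

We first verify Assumption 3.1. Given a state at time $0$, controllability provides a variation through it that is supported on $[-N+1,N-2]$. Apply the steps (7) to this variation for $k\ge0$. All terminal states are zero, so $\xi^+$ follows the system in Assumption 3.1. The values $Q(v^{(k)})$ do not increase, and (14) shows that $\xi^+$ is square summable. All solutions of this periodic system therefore decay, and it is exponentially stable. Consequently the matrix entries of $T_+$ decay exponentially away from the diagonal.

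Next let $v$ be a square-summable variation that vanishes at negative times. By (7), (2) and (14), the sum $D=\sum_{k\ge0}Q(d_k)$ is finite, $v^{(k)}\to T_+v$ in $\ell^2$, and $Q(T_+v)=Q(v)-D$. Lemma 3.1 and (7) also give
$$Q(v)=\sum_{k\ge0}Q\big(E_kv(k),v-v^{(k+1)}\big)=-\sum_{k\ge0}\ \sum_{i=\max(0,k-N+1)}^kQ(E_kv(k),d_i)\le C\|v\|_2\sqrt D.$$
With (14), this yields $D\ge cQ(v)$, so $T_+$ is a strict contraction in the norm $\sqrt Q$. Since $T_+$ maps all of $\ell^2$ boundedly into such variations, the $\ell^2$ operator norm of $T_+^j$ is at most $C\gamma^j$ for some $\gamma<1$.

The $(k,i)$ entry of $T_+^j$ is thus at most $C\gamma^j$. It is also at most $C^j\theta^{|k-i|}$ for some $\theta<1$, because exponentially weighted row sums are submultiplicative. Summing the smaller of these bounds over $i$ shows that the $\ell^\infty$ operator norm of $T_+^j$ is at most $C(j+1)\gamma^j$. Fix $J$ for which this is at most $1/4$.

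If $\|e_{j-1}\|_\infty$ is small, then (11), exponential stability and induction on $k$ give $\|e_j\|_\infty\le C\|e_{j-1}\|_\infty$. It follows that $\|e_j-T_+e_{j-1}\|_\infty\le C\|e_{j-1}\|_\infty^2$. Hence $\|e_J\|_\infty\le\frac12\|e_0\|_\infty$ for small $e_0$, and repeating this estimate proves attraction.

*Necessity.* Let $v$ be a real, finitely supported variation that vanishes at negative times. Perturb the inputs of $\bar z$ by $t\eta$, and then remove the remaining $O(t^2)$ state error by controllability. This gives feasible initial trajectories with $\|e_0-tv\|_\infty=O(t^2)$. Put $v_j=T_+^jv$. By (3), $e_j(k)=tv_j(k)+o(t)$ for each fixed $j$ and $k$. Attraction therefore implies
$$\|v_j\|_\infty\le C\gamma^j\|v\|_\infty.\tag{15}$$

Let $d_{j,k}$ be the corrections that turn $v_j$ into $v_{j+1}$. Summing (7) over $0\le k<\tau$ gives
$$\sum_{i<\tau}\big(q_i(v_j)-q_i(v_{j+1})\big)=\sum_{k<\tau}Q(d_{j,k})+r_{j,\tau},\qquad |r_{j,\tau}|\le C\sum_{i=\tau-1}^{\tau+N-1}\big(|v_j(i)|^2+|v_{j+1}(i)|^2\big).$$
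Now sum over $j$. By (15), $|r_{j,\tau}|\le C\gamma^{2j}\|v\|_\infty^2$, so $\sum_{j,k}Q(d_{j,k})$ is finite. By (2), every $v_j$ is then square summable, and $r_{j,\tau}\to0$ as $\tau\to\infty$. Dominated convergence gives
$$Q(v)=\sum_{j,k}Q(d_{j,k})\ge c\sum_j\|v_{j+1}-v_j\|_\infty^2\ge c\|v\|_\infty^2.\tag{16}$$
The last step uses (15), by which the norm is halved after a fixed number of iterations. By periodicity and by taking real and imaginary parts, $Q(v)\ge c\|v\|_\infty^2$ holds for all finitely supported variations.

Suppose that $0\ne v\in\mathcal N_\omega$ and $\Pi_\omega(v)\le0$. Put $w_k=E_kv(k)$ and $\chi_k=\max\{0,1-|\lfloor k/P\rfloor|/h\}$. Then
$$Q\Big(\sum_k\chi_kw_k\Big)=\sum_k\chi_k^2\operatorname{Re}Q(w_k,v)-\frac12\sum_{k,i}(\chi_k-\chi_i)^2\operatorname{Re}Q(w_k,w_i).$$
The first sum is nonpositive by (5), since $\chi$ is constant on each period. The second is $O(1/h)$, since only pairs with $|k-i|<N$ contribute. But $\sum_k\chi_kw_k\to v$ pointwise as $h\to\infty$, which contradicts (16). ∎

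**Remark 4.1.** The theorem identifies which of the $N$-receding-horizon optimal orbits satisfying Assumption 2.1 attract the learning exponentially. They are exactly those that satisfy the uniform second-order condition (14) over the whole infinite horizon.

## V. Examples

Both examples are treated analytically.

### A. A single-input oscillator

Let $0<\varphi<\pi/3$, $\kappa=\cos\varphi$ and $0<\mu<\min\{(2\kappa-1)^2,4(1-\kappa)^2\}$. With the state $x(k)=(s(k),s(k+1))$, consider
$$s(k+2)=2\kappa s(k+1)-s(k)+u(k),\qquad l=\tfrac12u(k)^2-\tfrac\mu2s(k)^2+\tfrac14s(k)^4,$$
with $\mathbb X=[-1,1]^2$ and $\mathbb U=[-4,4]$. The origin is the unique optimal steady state.

For $N=3$, the end states of a window fix $s_0,s_1,s_3,s_4$, and only $s_2$ is free. The cost is strongly convex in $s_2$. Its minimizer is the solution of
$$(2+4\kappa^2-\mu)s_2+s_2^3=4\kappa(s_1+s_3)-(s_0+s_4),$$
clipped to $[-1,1]$. In particular,
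$$|s_2|\le\frac{4\kappa|s_1|+|s_0|+4\kappa|s_3|+|s_4|}{2+4\kappa^2-\mu}.$$
Since $4\kappa+1<2+4\kappa^2-\mu$, the closed loop and its linearization are exponentially input-to-state stable with respect to the terminal state. Assumptions 2.1, 3.1 and 3.2 all hold.

On the variation with $s(k)=e^{\mathrm i\omega k}$, the $\pi$-test form equals $4(\cos\omega-\cos\varphi)^2-\mu$. The learning therefore amplifies exactly the frequencies with $|\cos\omega-\cos\varphi|<\sqrt\mu/2$, and Theorem 3.2 applies. Their periods can be made arbitrarily long by choosing $\varphi$ small, while the horizon remains three.

### B. A planar system that learns the global optimum

Identify $\mathbb R^2$ with $\mathbb C$, and consider
$$x(k+1)=e^{\mathrm i\varphi}x(k)+u(k),\qquad l=\tfrac12|u|^2+\tfrac14(|x|^2-\mu)^2,$$
with $|x|\le1$, $|u|\le2$, $x^0=0$ and $0<\mu<\min\{1,|1-e^{\mathrm i\varphi}|^2\}$. The origin is the unique optimal steady state, with cost $\mu^2/4$. The optimal average cost is zero. It is attained by free rotation on the circle $|x|^2=\mu$, which need not be periodic.

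For $N=2$, Problem 1 is strongly convex in the middle state, and its unconstrained minimizer is feasible. In the rotating frame $\zeta_j(k)=e^{-\mathrm i\varphi k}x_j(k)$, ILEMPC reads
$$\big(2-\mu+|\zeta_j(k)|^2\big)\zeta_j(k)=\zeta_j(k-1)+\zeta_{j-1}(k+1).\tag{17}$$
Since $2-\mu>1$, all three assumptions hold at the origin. In the eigenbasis of the rotation, $G(\omega)$ is diagonal with entries $\gamma(\omega\mp\varphi)$, where
$$\gamma(\theta)=\frac{e^{\mathrm i\theta}}{2-\mu-e^{-\mathrm i\theta}}.$$
The maximum of $|\gamma|$ is $\rho=1/(1-\mu)$, attained only at $\theta=0$.

**Theorem 5.1.** For this system with $N=2$, initialize ILEMPC by (9) at the origin. If $\varepsilon=0$, every iteration has average cost $\mu^2/4$. For every $\delta'>0$ and every sufficiently small $\varepsilon>0$, almost surely $\lim_j\overline S_j\le\delta'$.

*Proof.* The first claim is part of Theorem 3.2. For the second, let $D_j=[\zeta_j(\cdot+1)-\zeta_j]_2=[u_j]_2$. The map on the left of (17) is strongly monotone with modulus $2-\mu$. Subtracting (17) at consecutive times gives $(2-\mu)D_j\le D_j+D_{j-1}$, that is, $D_j\le\rho D_{j-1}$.

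Let $\psi$ be the inverse of $\zeta\mapsto(1-\mu+|\zeta|^2)\zeta$. It is $\rho$-Lipschitz. Subtracting $\zeta_j(k)$ from both sides of (17) gives $[\zeta_j-\psi(\zeta_{j-1})]_2\le\rho(D_j+D_{j-1})$. Writing $\psi^s$ for the $s$-fold composition, we obtain for $s\ge1$
$$D_{i+s}+[\zeta_{i+s}-\psi^s(\zeta_i)]_2\le Cs\rho^sD_i.\tag{18}$$

Fix a small $\alpha>0$, and let $i$ be the first index with $\varepsilon a_i\ge\alpha$. Below, $o(1)$ refers to $\varepsilon\to0$ with $\alpha$ fixed, so that $i\to\infty$. We have $\varepsilon a_i\le C\alpha$, and Lemma 3.4 gives
$$[e_i-\varepsilon v_i]_2\le C\alpha^2.\tag{19}$$
In each of the two modes, the input has $|e^{\mathrm i\theta}-1|$ times the amplitude of the state, and the normalized spectrum of $v_i=(\xi_i,\eta_i)$ concentrates at $\theta=0$. Hence $\mathbb E|\eta_i(k)|^2=o(a_i^2)$. By the ergodic theorem and (19),
$$D_i\le C\alpha^2+o(1).$$

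For large $i$, one real coordinate of $\xi_i(k)$ thus has variance at least $a_i^2/3$. Its coefficients as a moving average of $\nu$ are bounded by $C\int|\gamma(\theta)|^id\theta$. This is $o(a_i)$, by the same concentration and the Cauchy–Schwarz inequality. The Berry–Esseen theorem gives
$$\mathbb P\big(|\varepsilon\xi_i(k)|\le2\alpha^{5/4}\big)\le C\alpha^{1/4}+o(1).$$
By the ergodic theorem, (19) and Chebyshev's inequality, the times with $|\zeta_i(k)|<\alpha^{5/4}$ almost surely have upper density at most $C\alpha^{1/4}+o(1)$.

Now take $s=\lceil\frac32\log(1/\alpha)/\log\rho\rceil$. The right side of (18) is then at most $C\alpha^{1/2}\log(1/\alpha)+o(1)$. On moduli, $\psi$ is increasing, has slope $\rho$ at zero, and has the fixed point $\sqrt\mu$, which attracts every positive modulus. As $3/2>5/4$, it follows that $|\psi^s(\zeta)|\to\sqrt\mu$ as $\alpha\to0$, uniformly for $\alpha^{5/4}\le|\zeta|\le1$.

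Choosing first $\alpha$ and then $\varepsilon$ small therefore makes both $[u_{i+s}]_2$ and $[\,|x_{i+s}|-\sqrt\mu\,]_2$ as small as desired. Hence $\overline S_{i+s}\le\delta'$, and Lemma 2.1 completes the proof. ∎

For comparison, the discrete Wirtinger inequality shows that the origin remains the unique optimum of its windows whenever $2-2\cos(\pi/N)>\mu$. For small $\mu$, EMPC that starts and ends its predictions at the origin thus never leaves it unless $N$ is at least about $\pi/\sqrt\mu$.

## VI. Conclusion

For interior periodic orbits with controllable windows and unique nondegenerate window optima, the local behavior of ILEMPC is governed by the $\pi$-test. A positive definite form at all frequencies is equivalent to local exponential attraction. If a frequency is profitable and the controller without learning stabilizes the orbit robustly, an arbitrarily small random ripple almost surely produces a fixed gain in average cost after logarithmically many iterations. In the planar example, this gain approaches the largest possible one as the ripple vanishes. Active constraints, average constraints and the size of the final gain for general plants remain open.

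## References

[1] D. Angeli, R. Amrit and J. B. Rawlings, "On average performance and stability of economic model predictive control," *IEEE Trans. Automat. Control*, vol. 57, 2012.

[2] S. Bittanti, G. Fronza and G. Guardabassi, "Periodic control: A frequency domain approach," *IEEE Trans. Automat. Control*, vol. 18, 1973.

[3] J. Köhler, M. A. Müller and F. Allgöwer, "Periodic optimal control of nonlinear constrained systems using economic model predictive control," arXiv:2005.05245.

[4] J. Mair, L. Schwenkel, M. A. Müller and F. Allgöwer, "On stability and non-averaged performance of economic MPC with terminal conditions for optimal periodic operation," arXiv:2604.12840.

[5] M. A. Müller and L. Grüne, "Economic model predictive control without terminal constraints for optimal periodic behavior," *Automatica*, vol. 70, 2016.

[6] L. Schwenkel, A. Hadorn, M. A. Müller and F. Allgöwer, "Linearly discounted economic MPC without terminal conditions for periodic optimal operation," arXiv:2205.03118.

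[7] Y. Long, L. Xie and S. Liu, "Iterative learning economic model predictive control," arXiv:1801.02969.

[8] U. Rosolia and F. Borrelli, "Learning model predictive control for iterative tasks. A data-driven control framework," arXiv:1609.01387.

[9] U. Rosolia, Y. Lian, E. T. Maddalena, G. Ferrari-Trecate and C. N. Jones, "On the optimality and convergence properties of the iterative learning model predictive controller," arXiv:2010.15153.

[10] N. Scianca, U. Rosolia and F. Borrelli, "Learning model predictive control for periodic repetitive tasks," arXiv:1911.07535.

[11] C. Shao and D. Hristu-Varsakelis, "Biologically-inspired optimal control via intermittent cooperation," Institute for Systems Research, University of Maryland, Tech. Rep. 2004-43.

[12] S. Na, S. Shin, M. Anitescu and V. M. Zavala, "On the convergence of overlapping Schwarz decomposition for nonlinear optimal control," arXiv:2005.06674.

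[13] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, "First-order methods almost always avoid saddle points," arXiv:1710.07406.

[14] J. Xu, "Iterative methods by space decomposition and subspace correction," *SIAM Review*, vol. 34, 1992.

[15] A. M. Ostrowski, "On the linear iteration procedures for symmetric matrices," *Rend. Mat. Appl.*, vol. 14, 1954.

[16] A. Ostrowski and H. Schneider, "Some theorems on the inertia of general matrices," *J. Math. Anal. Appl.*, vol. 4, 1962.

[17] Y. Guo and W. A. Strauss, "Instability of periodic BGK equilibria," *Comm. Pure Appl. Math.*, vol. 48, 1995.

[18] M. Hairer, K. Lê and T. Rosati, "The Allen–Cahn equation with generic initial datum," arXiv:2201.08426.
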